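\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{conj}[theorem]{Conjecture}

\newcommand{\sP}{\mathsf{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\qv}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{On the frequency of multiple rollbacks\\ in a cascade of processors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How often does one message roll back a prescribed segment of processors? We answer this for the Manita--Simonot cascade of fixed length with arbitrary positive rates. The number of such messages up to time $t$ is of order $t$, $\sqrt t$ or $\log t$, or else stays bounded, and we determine which case occurs. For identical processors double rollbacks never stop, while triple ones do. In the logarithmic case the limit law is a gamma distribution, whose shape is given by the second moment of the largest eigenvalue of a GUE matrix.
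\end{abstract}

\section{Introduction}

In an optimistic parallel simulation \cite{Jef} every processor runs ahead on its own and repairs the damage afterwards. When a message arrives whose timestamp lies in its past, the processor returns to that timestamp and revokes the messages it has sent since. A revocation may force the addressee back as well, so one message can undo the work of a whole chain of processors. This paper is about how often that happens.

Most probabilistic work on rollback concerns the speed of the computation. Mitra and Mitrani \cite{MM} analysed two processors, for which there are no chains. For many processors there are approximate analyses \cite{GAF}, conditions for efficiency \cite{LWS}, and simulations of avalanches of rollbacks \cite{SOS}. Manita and Simonot \cite{MS,MS2} introduced the \emph{cascade}, in which processor $j$ works at rate $\lambda_j$ and writes only to $j+1$. Assuming distinct rates, they conjectured that the speed of $j$ is $\min(\lambda_1,\dots,\lambda_j)$, and they treated cascades whose groups of equal speed have at most three members. These speeds say nothing about multiple rollbacks, since they would be the same if no message were ever revoked. We know of no result on the number of multiple rollbacks in this model.

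We consider a cascade of fixed length with arbitrary positive rates, all processors starting from zero. Call a processor \emph{slow}, \emph{tied} or \emph{fast} according as its rate is less than, equal to or greater than the least rate before it. Let $R(t)$ count the messages of processor $i$, up to time $t$, that roll back all of $i+1,\dots,k$. If this segment contains a slow processor or at least three tied ones, then $R$ stays bounded. Otherwise $R(t)$ is of order $t$, $\sqrt t$ or $\log t$ when the segment contains zero, one or two tied processors, and we find its limit law up to a deterministic factor.

The last case is the main result. There $R(t)/\log t$ converges to a gamma law of shape
\[
\theta_r=\frac{4\pi}{9\sqrt3}\,\bigl(\sE\Lambda_r^2-r\bigr),
\]
where $r$ is the number of processors of least rate among $1,\dots,k$ and $\Lambda_r$ is the largest eigenvalue of an $r\times r$ GUE matrix. Thus the limit law depends on processors far upstream, which take no part in the rollbacks being counted.

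The closest mathematical work lies outside the theory of parallel simulation. Equal queues in tandem are approximated by Brownian motions with one-sided reflection \cite{GW}, and these are related to the GUE \cite{Bar,GTW,War}. Three such Brownian motions never meet at a positive time \cite{VW,Sar}, and our problem is to count their near meetings. For $r=3$ the answer is an exponential law, as in the Erd\H os--Taylor theorem on returns of the planar random walk \cite{ET}. See \cite{LZ} for a multivariate form of that theorem and \cite{AFM} for recurrence of driftless walks in a quadrant. For $r\ge4$ the near meetings are visits to an edge of a cone, and they do not form a renewal process. We have not found the resulting law in the literature even for the Brownian system.

Several tools are borrowed. The comparison of tandem queues with Brownian motions by strong approximation follows Glynn and Whitt \cite{GW}. The harmonic function in a wedge is that of Varadhan and Williams \cite{VW}. The use of the logarithmic scale and the proof of asymptotic independence follow Pitman and Yor \cite{PY}. Brownian motion perturbed by its maximum, and the gamma law of its local time, are due to Le Gall and Yor \cite{LY1,LY2}, who applied this process to windings around curves. Our main observation is that the upstream processors act as such a perturbation, with a strength that can be computed.

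Section~\ref{s:model} defines the model. Section~\ref{s:comp} compares it with reflected Brownian motions. This comparison is too coarse to detect single rollbacks, so in Section~\ref{s:block} we study a block of processors in isolation. Sections~\ref{s:not2} and~\ref{s:2} contain the two theorems, and the Brownian part of the second proof is given in Section~\ref{s:gamma}. Section~\ref{s:concl} draws consequences. The quoted results are stated in the Appendix.

\section{Description of the model}\label{s:model}

\subsection{Cascade model}

Fix $N\ge2$ and positive numbers $\lambda_1,\dots,\lambda_N$, $\beta_1,\dots,\beta_{N-1}$. Processor $j$ has a Poisson flow $\Pi_j$ of \emph{ticks} of rate $\lambda_j$ and, if $j<N$, a Poisson flow of \emph{messages} of rate $\beta_j$. All flows are independent. The state of the processor consists of its local time $x_j\in\Z$ and its \emph{log} $S_j$, the set of timestamps of its unrevoked messages. Unless stated otherwise, $x_j(0)=0$ and the logs are initially empty. The rules are those of \cite[Section 2]{MS}.

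\begin{enumerate}
\item At a tick of $j$ the value $x_j$ increases by $1$.
\item At a message of $j$ the value $x_j$ is added to $S_j$ and delivered to $j+1$.
\item Suppose a value $w$ is delivered to $l$. If $x_l\le w$, nothing happens. Otherwise $l$ is \emph{rolled back}: $x_l$ is reset to $w$ and all timestamps greater than $w$ are deleted from $S_l$. If there were any, the least of them is delivered to $l+1$ at the same instant.
\end{enumerate}

Put $m_j=\min(x_1,\dots,x_j)$. All values delivered as a result of a message of $i$ are at least $x_i$. This has two consequences.

\begin{itemize}
\item[(P1)] Rollbacks change no $m_j$. So $m_j$ changes only at ticks, by $0$ or $+1$.
\item[(P2)] Processor $j$ can be rolled back only when $m_j=m_{j-1}$.
\end{itemize}

\subsection{Multiple rollbacks}

For $i<k$, an \emph{$(i,k)$-rollback} is a message of $i$ which rolls back each of $i+1,\dots,k$. Let $R_{ik}(t)$ be the number of these in $[0,t]$.

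Let $\ell(j)=\min_{l\le j}\lambda_l$ and $\ell(0)=\infty$. Processor $j$ is \emph{slow}, \emph{tied} or \emph{fast} if $\lambda_j<\ell(j-1)$, $\lambda_j=\ell(j-1)$ or $\lambda_j>\ell(j-1)$, respectively. As in \cite{MS}, the level sets of $\ell$ are called \emph{groups}. Slow and tied processors are \emph{leaders}. We give the leaders of each group the \emph{ranks} $1,2,\dots$ from left to right, so the slow one has rank $1$. Let $p(j)$ be the last leader among $1,\dots,j$, and let $r(j)$ be its rank. For a given pair $i<k$ put
\[
d=\#\{j:\ i<j\le k,\ j\text{ is tied}\}.
\]
The letters $C,c$ denote positive constants which depend only on the rates and may change from line to line. The symbols $o_P$ and $O_P$ refer to orders in probability.

\section{Comparison with reflected Brownian motions}\label{s:comp}

\subsection{Brownian system}

Let $B_1,B_2,\dots$ be independent standard Brownian motions and let $z_1\le z_2\le\cdots$. Define
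\begin{equation}\label{e:Z}
Z_1=z_1+B_1,\qquad Z_r(t)=B_r(t)+\max\Bigl(z_r,\ \max_{s\le t}\bigl(Z_{r-1}(s)-B_r(s)\bigr)\Bigr).
\end{equation}
The \emph{gaps} are $G_r=Z_r-Z_{r-1}\ge0$. The process $L_r=Z_r-z_r-B_r$ is continuous and nondecreasing, and it grows only when $G_r=0$. We have $L_1=0$. Unless stated otherwise all $z_r$ are zero, and then the system is invariant under Brownian scaling.

\begin{lemma}\label{l:gaps}
\emph{(a)} Any finite collection of the gaps $G_r(1)$ has a bounded density, continuous on the closed orthant.

\emph{(b)} Almost surely, the sum of any three given distinct gaps at time $t$ exceeds $t^{1/8}$ for all large $t$.
\end{lemma}

\begin{proof}
Theorem~\ref{t:warren} gives the density of $(Z_1(1),\dots,Z_r(1))$ as a determinant. Its entries grow at most polynomially. The last column has Gaussian decay as $|y_r|\to\infty$, and the first has Gaussian decay as $y_1\to-\infty$. So the density is at most $Ce^{-c|y|^2}$ on $\{y_1\le\dots\le y_r\}$, and (a) follows by dominated convergence.

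By (a) and scaling, three given gaps are all below $2n^{1/8}$ at time $n$ with probability at most $Cn^{-9/8}$. The oscillation of $Z_r$ on $[n,n+1]$ is bounded by a multiple of the oscillations of $B_1,\dots,B_r$, so it is $O(\log n)$ almost surely. The Borel--Cantelli lemma gives (b).
\end{proof}

Let $\omega=e^{\ii\pi/3}$. For $g_1,g_2\ge0$ put $\zeta=g_1+\omega g_2$ and
\[
h(g_1,g_2)=\Re\bigl[(1+\ii/\sqrt3)\log\zeta\bigr]=\log(g_1+g_2)+O(1),\qquad h(0,0)=-\infty .
\]
Fix $r\ge3$, and let $\zeta_t$ and $H_t$ be the values of $\zeta$ and $h$ at $(G_{r-1}(t),G_r(t))$. Then $\zeta=-Z_{r-2}+\bar\omega Z_{r-1}+\omega Z_r$. The martingale part of $\zeta$ is conformal, because $1+\bar\omega^2+\omega^2=0$. In $d\log\zeta$ the coefficient of $dL_{r-1}$ is $-\omega/G_r$, and that of $dL_r$ is $\omega/G_{r-1}$. Since $\Re[(1+\ii/\sqrt3)\omega]=0$, neither contributes to $dH$. Hence, as long as $\zeta\ne0$,
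\begin{equation}\label{e:ito}
dH=dM-dA,\qquad d\qv M=\frac{2\,dt}{|\zeta|^2},\qquad dA=\Re\frac{1+\ii/\sqrt3}{\zeta}\,dL_{r-2}\ \ge 0,
\end{equation}
where $M$ is a continuous local martingale. For $r=3$ the term $dA$ is absent. These formulas hold for any initial values $z_r$.

For the system started from zero we set $M_1=A_1=0$, and for the moment we integrate $dA$ only over $\{\zeta\neq0\}$. Let $\rho_r$ be the value at $(0,0)$ of the density of $(G_{r-1}(1),G_r(1))$, and define
\begin{equation}\label{e:theta}
\theta_r=\frac{4\pi}{3\sqrt3}\,\rho_r .
\end{equation}

\begin{lemma}\label{l:A}
We have $\sE A_e=(\theta_r-1)/2$. In particular $\theta_3=1$ and $\theta_r\ge1$. Almost surely $\zeta_t\ne0$ for all $t>0$.
\end{lemma}

\begin{proof}
Let $f$ be smooth and convex, with $f=0$ on $(-\infty,0]$ and $f'=1$ on $[1,\infty)$. For $y\in\R$ the function $f(h-y)$ is smooth on the closed quadrant and has bounded gradient. By It\^o's formula,
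\[
\sE f(H_e-y)-\sE f(H_1-y)+\sE\int_1^e f'(H-y)\,dA=\sE\int_1^e\frac{f''(H_t-y)}{|\zeta_t|^2}\,dt .
\]
Let $y\to-\infty$. Since $H_e$ has the law of $H_1+\frac12$, the left side tends to $\frac12+\sE A_e$. On the right, the support of $f''(h-y)$ shrinks to the origin, where the density of the two gaps at time $t$ equals $\rho_r/t$. Moreover
\[
|\zeta|^{-2}dg_1dg_2=\tfrac2{\sqrt3}\,d\log|\zeta|\;d\arg\zeta,\qquad 0\le\arg\zeta\le\pi/3 .
\]
So the right side tends to $2\pi\rho_r/(3\sqrt3)=\theta_r/2$.

By scaling, $A_t<\infty$ for all $t$. If $\zeta$ had a first zero after time $1$, then $M=H-H_1+A$ would tend to $-\infty$ there. This is impossible for a time-changed Brownian motion. Scaling extends the conclusion to all $t>0$.
\end{proof}

\subsection{Comparison lemma}

The \emph{defect} of a state is
\[
\Delta=\max_j\ \max\bigl(x_j-m_j,\ m_{p(j)}-m_j\bigr).
\]
By (P1) it increases only at ticks, and by at most $1$.

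Let $\delta$ be half the least positive difference between the rates $\lambda_j$, or $1$ if they are all equal. For $T\ge3$ put $K=\log^2T$. An interval is \emph{$T$-regular} if for all $s<t$ in it the following hold:
\begin{itemize}
\item[(R1)] if $t-s\ge K$, each processor $j<N$ sends a message in $(s,t]$;
\item[(R2)] $\Pi_j(s,t]\le K+2\lambda_j(t-s)$ for all $j$;
\item[(R3)] $\Pi_l(s,t]-\Pi_j(s,t]\le K-\delta(t-s)$ whenever $\lambda_l<\lambda_j$.
\end{itemize}
By Chernoff's bound and a union bound over integer endpoints, a fixed interval of length at most $T$ fails to be $T$-regular with probability at most
\[
\varepsilon(T)=C\exp(-c\log^2T).
\]

Consider a group, and let $\lambda$ be the value of $\ell$ on it. If $j$ is its leader of rank $r$, we use Theorem~\ref{t:kmt} to couple $\Pi_j(0,t]$ with $\lambda t-\sqrt\lambda\,B_r(t)$. In this way each group gets its own system \eqref{e:Z}, and these systems are independent. The coupling is not adapted. We shall apply Markov properties either to the flows or to the Brownian motions, never to both together.

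\begin{lemma}\label{l:comp}
\emph{(a)} Let the initial state be arbitrary and let $[0,t]$ be $T$-regular. Then $\Delta(t)\le C(\Delta(0)+K)$. If moreover $t\ge C(\Delta(0)+K)$, then $\Delta(t)\le CK$.

\emph{(b)} Suppose there is only one group and the initial state is arbitrary. Put $z_{r(j)}=-m_j(0)/\sqrt\lambda$ for the leaders $j$. With probability at least $1-\varepsilon(T)$,
\[
\bigl|x_j(t)-\lambda t+\sqrt\lambda\,Z_{r(j)}(t)\bigr|\le C(\Delta(0)+K)\qquad\text{for all }j\text{ and }t\le T .
\]

\emph{(c)} For any cascade started from zero, almost surely both $x_j(t)$ and $m_j(t)$ equal
\[
\lambda t-\sqrt\lambda\,Z_{r(j)}(t)+O(\log^2t),\qquad \lambda=\ell(j),
\]
where $Z$ is the system attached to the group of $j$.
\end{lemma}

\begin{proof}
We compare with queues in tandem. Let $q_j(0)=m_j(0)$ and $q_1=x_1$. For $j\ge2$ let $q_j$ increase by $1$ at those ticks of $j$ at which $q_j<q_{j-1}$. Induction over the ticks and (P1) give $q_j\le m_j\le x_j$. By considering the last unused tick we get
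\begin{equation}\label{e:q}
q_j(t)=\min\Bigl(q_j(0)+\Pi_j(0,t],\ \min_{s\le t}\bigl(q_{j-1}(s)+\Pi_j(s,t]\bigr)\Bigr).
\end{equation}
Put $y_j=x_j-m_j$ and $u_j=q_{p(j)}-q_j\ge0$. We claim that if $[0,t]$ is $T$-regular, then
\begin{equation}\label{e:two}
x_j(t)-q_j(t)\le\max_l y_l(0)+CK,\qquad u_j(t)\le(\Delta(0)-\delta t)^++(j-p(j))K .
\end{equation}
Both bounds are proved by induction on $j$.

The first is clear if the minimum in \eqref{e:q} is its first term. Otherwise let it be attained at $s$. Let $s'$ be the time of the last message of $j-1$ in $(0,s]$, or $0$ if there is none. By (R1) and (R2), $\Pi_j(s',s]\le CK$, so
\[
x_j(t)-q_j(t)\le x_j(s')-q_{j-1}(s')+CK .
\]
If $s'>0$, use $x_j(s')\le x_{j-1}(s')$ and the induction hypothesis. If $s'=0$, use $q_{j-1}(0)\ge m_j(0)$.

The second bound is trivial for leaders. For fast $j$, the increments of $q_{p(j)}$ are at most those of $\Pi_{p(j)}$. So \eqref{e:q} and (R3) give
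\[
u_j(t)\le K+\max\Bigl(u_j(0)-\delta t,\ \sup_{s\le t}\bigl(u_{j-1}(s)-\delta(t-s)\bigr)\Bigr),
\]
which completes the induction.

The first claim of (a) follows from \eqref{e:two}. For the second, let $t\ge K$ and let $s'$ be the time of the last message of $j-1$ up to $t$. If $y_j(t)>0$, then $m_j(t)=m_{j-1}(t)\ge m_{j-1}(s')$. Hence in all cases $y_j(t)\le y_{j-1}(s')+CK$. Since $y_1=0$, we get $y_j(NK)\le CK$ for all $j$. Now restart $q$ at time $NK$ and apply \eqref{e:two} again.

For (b), note that by \eqref{e:two} each $x_j$, $m_j$ and $q_j$ is within $C(\Delta(0)+K)$ of $q_{p(j)}$. For tied $j$ the right side of \eqref{e:q} is Lipschitz in $(q_{j-1},\Pi_j)$ for the uniform norm. If we substitute $\lambda t-\sqrt\lambda Z_{r-1}$ and $\lambda t-\sqrt\lambda B_r$ for these two functions, with $r=r(j)$, it becomes $\lambda t-\sqrt\lambda Z_r$. Induction on the rank proves (b).

The same induction and the Borel--Cantelli lemma prove (c), once we treat slow $j>1$. For such $j$ we have $q_{j-1}(s)/s\to\ell(j-1)>\lambda_j$. So \eqref{e:q} gives $q_j(t)=\Pi_j(0,t]+O(1)$ almost surely.
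\end{proof}

Part (c) contains the formula for the speeds conjectured in \cite{MS}. Here it is only a tool.

\section{Isolated blocks}\label{s:block}

\paragraph{Relative coordinates.}
Timestamps not exceeding $m_N$ are never deleted. Discard them, and subtract $m_N$ from all local times and all remaining timestamps. The result is a countable Markov chain $\xi_t$ with bounded rates. Put
\[
D=\max_jx_j-m_N,\qquad V=\log(1+D).
\]
The diameter $D$ increases only at ticks, and by at most $1$. There are finitely many states of each diameter, and just one state $\oo$ with $D=0$. From any state, suitable ticks lead to $\oo$ without increasing $D$. Clearly
\begin{equation}\label{e:D}
\Delta\le D,\qquad m_1-m_N\le D\le m_1-m_N+\Delta .
\end{equation}
Let $\tau_b=\inf\{t:V(t)\ge b\}$ and $\sigma_a=\inf\{t:V(t)\le a\}$. Thus $\sigma=\sigma_0$ is the hitting time of $\oo$. An \emph{excursion} runs from one entrance to $\oo$ to the next.

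In Subsections~\ref{ss:exit} and~\ref{ss:occ} the cascade consists of one group and has $d\le2$ tied processors.

\subsection{Exit probabilities}\label{ss:exit}

In this subsection $d=2$.

\begin{lemma}\label{l:ruin}
Let $b$ be large.

\emph{(a)} $\sP_\xi\{\tau_b>e^{3b}\}\le Ce^{-cb^2}$ for every state $\xi$.

\emph{(b)} If $b^{1/3}\le a\le b/2$, $\ a\le V(\xi)\le b+1$ and $\Delta(\xi)\le b^3$, then
\[
\Bigl|\sP_\xi\{\tau_b<\sigma_a\}-\frac{V(\xi)-a}{b-a}\Bigr|\le\frac Cb .
\]
\end{lemma}

\begin{proof}
We may assume $V(\xi)<b$. Apply Lemma~\ref{l:comp}(b) with $T=e^{3b}$. Outside an event of probability $Ce^{-cb^2}$,
\begin{equation}\label{e:DG}
\bigl|D-\sqrt\lambda\,(G_2+G_3)\bigr|\le C(\Delta(\xi)+b^2)\quad\text{on }[0,T].
\end{equation}
Then $\tau_b>T$ forces the reflecting Brownian motion $G_2$ to stay below $Ce^b$ on $[0,T]$. This has probability at most $C\exp(-ce^b)$, which proves (a).

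In (b) the right side of \eqref{e:DG} is $o(e^{a/2})$. Take $H$ with $r=3$. Then $\max(V,a/2)$ and $\max(H,a/2)$ differ on $[0,T]$ by at most a constant $C_1$. Suppose \eqref{e:DG} holds and $\tau_b\le T$. If $\tau_b<\sigma_a$, then $H$ leaves $(a-C_1,b-C_1)$ upwards. If $H$ leaves $(a+C_1,b+C_1)$ upwards, then $\tau_b<\sigma_a$. By \eqref{e:ito}, $H$ is a local martingale up to these exit times, which are finite. So both exit probabilities equal $(V(\xi)-a)/(b-a)+O(1/b)$.
\end{proof}

\begin{lemma}\label{l:apriori}
Let $\alpha=\log_2(3/2)$. For all $\xi$ and $b>0$,
\[
\sP_\xi\{\tau_b<\sigma\}\le C\Bigl(\frac{1+V(\xi)}b\Bigr)^{\alpha}.
\]
\end{lemma}

\begin{proof}
Let $V(\xi)\le v+1$, and run the chain for time $T=e^{3v/2}$. With probability tending to $1$ as $v\to\infty$, the motions $B_1,B_2,B_3$ stay in $[-e^v,e^v]$ on $[0,T]$. By Lemma~\ref{l:comp}, with probability tending to $1$ uniformly in $\xi$, we therefore have $V\le v+C$ on $[0,T]$ and $\Delta(T)\le Cv^2$. Lemma~\ref{l:ruin}(b), applied at time $T$, gives
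\[
\sP_\xi\{\tau_{2v}<\sigma_{v/2}\}\le\tfrac13+o(1)\le\tfrac25\qquad(v\ge v_0),
\]
for some constant $v_0>1$.

Put $v_n=2^nv_0$, fix $n_*\ge1$, and let
\[
f(n)=\sup\bigl\{\sP_\xi\{\tau_{v_{n_*}}<\sigma_{v_0+1}\}:\ V(\xi)\le v_n+1\bigr\}.
\]
The function $f$ is nondecreasing and $f(0)=0$. The strong Markov property gives $f(n)\le\frac25f(n+1)+\frac35f(n-1)$ for $0<n<n_*$. By the maximum principle, $f(n)\le(3/2)^{n-n_*}$.

From the finite set $\{V\le v_0+1\}$ the chain reaches $\oo$ before $\tau_{v_1}$ with probability at least some $\eta>0$. Let $u$ be the maximum of $\sP_\xi\{\tau_{v_{n_*}}<\sigma\}$ over this set. Then $u\le(1-\eta)(f(1)+u)$, so $u\le f(1)/\eta$. If $V(\xi)\le v_n+1$, it follows that $\sP_\xi\{\tau_{v_{n_*}}<\sigma\}\le f(n)+u\le C(3/2)^{n-n_*}$. This implies the lemma.
\end{proof}

\begin{lemma}\label{l:escape}
Let $\psi(b)$ be the probability that an excursion reaches $\{V\ge b\}$. Then $b\psi(b)\to\kappa$ as $b\to\infty$, where $0<\kappa<\infty$.
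\end{lemma}

\begin{proof}
The mean number of departures from $\oo$ by time $e^{3b}$ is at most $Ce^{3b}$. So Lemma~\ref{l:ruin}(a) gives the crude bound $\psi(b)\ge ce^{-3b}$. By Lemmas~\ref{l:ruin}(a) and~\ref{l:comp}(a), the chain started at $\oo$ has $\Delta(\tau_b)\le Cb^2$ outside an event of probability $Ce^{-cb^2}=O(\psi(b)/b)$.

Let $b\le b'\le2b$ and $a=\sqrt b$. Suppose $b\le V(\xi)\le b+1$ and $\Delta(\xi)\le Cb^2$. By Lemmas~\ref{l:apriori} and~\ref{l:ruin}(b),
\[
\sP_\xi\{\tau_{b'}<\sigma\}=\sP_\xi\{\tau_{b'}<\sigma_a\}+O(b^{-\alpha/2})=b/b'+O(b^{-\alpha/2}).
\]
The strong Markov property at $\tau_b$ now gives $b'\psi(b')=b\psi(b)(1+O(b^{-\alpha/2}))$, uniformly in $b'\in[b,2b]$. The errors are summable along $b=2^n$, which proves the lemma.
\end{proof}

\subsection{Occupation times}\label{ss:occ}

Now let $d\le2$. Let $\cA$ be the set of states in which $m_j=m_{j-1}$ for every tied $j$. For $d=0$ this is the whole state space. By \eqref{e:D},
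\begin{equation}\label{e:A}
D\le4\Delta\quad\text{on }\cA .
\end{equation}

\begin{lemma}\label{l:poly}
For every initial state $\xi$ we have $\sigma<\infty$ almost surely, and
\[
\sE_\xi\int_0^\sigma\one\{D(t)\le n\}\,dt\le Cn^C\qquad(n\ge1).
\]
\end{lemma}

\begin{proof}
Let $d=2$. By Lemmas~\ref{l:ruin}(a) and~\ref{l:apriori},
\[
\sP_\xi\{\sigma>e^{3b}\}\le Ce^{-cb^2}+C\bigl((1+V(\xi))/b\bigr)^\alpha .
\]
The same bound holds for $d<2$. Indeed, append $2-d$ tied processors with initial local time $m_N$. This does not change $V(\xi)$ and cannot decrease $\sigma$.

Letting $b\to\infty$ gives $\sigma<\infty$. Now take for $b$ a large multiple of $1+\log(1+n)$. From every state with $D\le n$, the chain hits $\oo$ within time $e^{3b}$ with probability at least $\frac12$. So the expectation is at most $2e^{3b}$.
\end{proof}

The set $\cA$ is infinite, but after an initial period the chain spends a bounded mean time in it before hitting $\oo$.

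\begin{lemma}\label{l:occ}
$\displaystyle\ \sup_\xi\ \sE_\xi\int_{\Delta(\xi)^2}^\infty(1+\Delta(t))\,\one\{t<\sigma,\ \xi_t\in\cA\}\,dt<\infty .$
\end{lemma}

\begin{proof}
Let $n_0$ be a large power of $2$. For $t\ge\Delta(\xi)^2$, the defect $\Delta(t)$ is at most $\sqrt t$ plus the number of ticks in $[0,t]$. So the times $t\le n_0$ contribute at most $C$. By the Cauchy--Schwarz inequality, the event that $[0,t]$ is not $t$-regular contributes at most $\int_{n_0}^\infty Ct\,\varepsilon(t)^{1/2}dt<\infty$.

Suppose then that $t>n_0$ and that $[0,t]$ is $t$-regular. Consider the windows $[t-n,t]$, where $n$ is a power of $2$ and $n_0\le n\le t$. Choose the largest $n$ whose window is not $n$-regular, and take $n=n_0$ if there is none. We claim that
\[
\Delta(t-n)\le C_2\sqrt n .
\]
For the largest window this inequality follows from Lemma~\ref{l:comp}(a) on $[0,t]$, and this fixes $C_2$. If it holds for a regular window of length $2n'$, the second part of Lemma~\ref{l:comp}(a) gives $\Delta(t-n')\le C\log^2(2n')\le C_2\sqrt{n'}$, provided $n_0$ is large. The claim follows by downward induction.

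The chosen window lies in a regular interval of length at most $2n$. So it contains at most $Cn$ ticks, and $\Delta(t)\le Cn$. If $\xi_t\in\cA$, then $D(t)\le Cn$ by \eqref{e:A}. Since $m_1-m_N$ changes by at most $1$ per tick, \eqref{e:D} gives $D(t-n)\le Cn$.

For fixed $n$, the regularity of $[t-n,t]$ is independent of the past at time $t-n$. Therefore the rest of the integral is at most
\[
\sum_n Cn\,\bigl(\varepsilon(n)+\one\{n=n_0\}\bigr)\ \sE_\xi\int_0^\sigma\one\{D(s)\le Cn\}\,ds .
\]
By Lemma~\ref{l:poly} this is bounded uniformly in $\xi$.
\end{proof}

Fix $i<N$ such that all tied processors lie in $i+1,\dots,N$. Let $R_*$ be the number of $(i,N)$-rollbacks in an excursion. If $d=0$, let $U_*$ be the duration of the excursion. If $d=1$, let $U_*$ be the total amount by which the tied processor is rolled back during it.

\begin{cor}\label{c:means}
The means of $R_*$ and $U_*$ are positive and finite.
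\end{cor}

\begin{proof}
By (P2), the rollbacks in question occur only in $\cA$. They occur at bounded rate, and each lowers a local time by at most $\Delta$. The first jump from $\oo$ leads to a state with $\Delta\le1$. So Lemma~\ref{l:occ} gives finiteness.

For positivity, start from $\oo$. For $j=i+1,\dots,N$ in turn, let $j$ make $j-i$ ticks and then, if $j<N$, send a message. A message of $i$ is now an $(i,N)$-rollback.
\end{proof}

\subsection{A block inside the cascade}\label{ss:inside}

Return to a general cascade started from zero. Fix $i<k$ such that none of $i+1,\dots,k$ is slow and $d\le2$. Put $p=p(i)$, $r=r(k)$ and $\lambda=\ell(k)$. The processors $p,\dots,k$ form the \emph{block} of $(i,k)$. Its first processor has rank $r-d$.

Call a rollback of $p$ a \emph{disturbance}. Between disturbances the block evolves as a cascade of its own, with one group and $d$ tied processors. In Sections~\ref{s:not2} and~\ref{s:2} the symbols $\xi,D,V,\Delta,\cA,R_*,U_*,\kappa$ refer to the block, with all minima taken within it. By Lemma~\ref{l:comp}(c), almost surely
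\begin{equation}\label{e:block}
\Delta(t)=O(\log^2t),\qquad D(t)=\sqrt\lambda\,\bigl(Z_r(t)-Z_{r-d}(t)\bigr)+O(\log^2t).
\end{equation}
The same lemma and (P2) give the following almost sure property of the whole cascade.
\begin{itemize}
\item[(P3)] A slow processor is rolled back only finitely often. A tied processor of rank $s$ is rolled back only at times when $G_s(t)=O(\log^2t)$.
\end{itemize}

\section{Case $d\ne2$}\label{s:not2}

\begin{theorem}\label{t:not2}
Let $i<k$ and $r=r(k)$.
\begin{enumerate}
\item If one of $i+1,\dots,k$ is slow, or if $d\ge3$, then $R_{ik}(\infty)<\infty$ almost surely.
\item If none is slow and $d=0$, then $R_{ik}(t)/t\to c_{ik}$ in probability.
\item If none is slow and $d=1$, then $R_{ik}(t)/\sqrt t\to c_{ik}L_r(1)$ in law.
\end{enumerate}
In items 2 and 3, $c_{ik}$ is a positive finite constant and $R_{ik}(\infty)=\infty$ almost surely.
\end{theorem}

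\begin{proof}
Item 1 follows from (P3) and Lemma~\ref{l:gaps}(b).

For the other items write $R=R_{ik}$ and $a_T=T^{1-d/2}$. If $d=0$, put $U(t)=t$. If $d=1$ and $j$ is the tied processor of the segment, put
\[
U(t)=\Pi_j(0,t]-x_j(t)=\sqrt\lambda\,L_r(t)+O(\log^2t).
\]
This is the total amount by which $j$ has been rolled back. Let $c_*=\sE R_*/\sE U_*$. It suffices to prove that $R(T)-c_*U(T)=o_P(a_T)$. Divide $[0,T]$ into $n$ equal intervals.

\emph{Undisturbed intervals.} On each interval run an isolated copy of the block, from the true state at the left endpoint and with the true flows. By \eqref{e:block} and Lemma~\ref{l:comp}(a), its defect stays below $\log^3T$ with probability tending to $1$. By \eqref{e:A} and Lemma~\ref{l:poly}, the increments of $R$ and $U$ for the copy before it hits $\oo$ are $O_P(\log^CT)$.

After that time its excursions are independent and identically distributed. Count $R$ and $U$ from that time and fix $\eta>0$. By Corollary~\ref{c:means} and the strong law, $\sup_t(|R-c_*U|-\eta U)$ is finite, and its law does not depend on $T$. On an undisturbed interval the copy coincides with the block. So these intervals contribute at most $\eta U(T)+o_P(a_T)$ to $|R(T)-c_*U(T)|$.

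\emph{Disturbed intervals.} By (P3), with probability tending to $1$, a disturbed interval is the first one or contains a time at which $G_{r-d}\le\log^3T$. The second possibility is absent if $p$ is slow. Let $F$ be the zero set of $G_{r-d}$ in $[0,1]$, with $F=\{0\}$ if $p$ is slow. Let $F_n$ be the union of the intervals $[(l-1)/n,l/n]$ that meet $F$.

By scaling, the total increment of $U$ over the intervals just described, divided by $a_T$, converges in law to $\mu(F_n)$. Here $\mu=dt$ for $d=0$ and $\mu=\sqrt\lambda\,dL_r$ for $d=1$. As $n\to\infty$ we have $\mu(F_n)\to\mu(F)$. Moreover $\mu(F)=0$ almost surely, by Lemma~\ref{l:gaps}(a) for $d=0$ and by Lemma~\ref{l:A} for $d=1$.

For $d=1$ the increments of $R$ are at most those of $U$. For $d=0$ the increment of $R$ on each interval is at most the number of messages of $i$, hence at most $2\beta_iT/n$ with probability tending to $1$. Letting $T\to\infty$, then $n\to\infty$ and $\eta\to0$, we obtain items 2 and 3.

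Finally, $L_r(1)\ge\max_{s\le1}(B_{r-1}(s)-B_r(s))>0$ for $r\ge2$. So neither limit has an atom at zero, and $R(\infty)=\infty$ almost surely.
\end{proof}

\section{Case $d=2$}\label{s:2}

Let $\Lambda_r$ be the largest eigenvalue of a random $r\times r$ Hermitian matrix $X$ with density proportional to $\exp(-\frac12\operatorname{tr}X^2)$. The gamma law of shape $\theta$ has density $x^{\theta-1}e^{-x}/\Gamma(\theta)$.

\begin{theorem}\label{t:main}
Suppose none of $i+1,\dots,k$ is slow and $d=2$, and let $r=r(k)$. Then $R_{ik}(\infty)=\infty$ almost surely, and
\[
\frac{R_{ik}(t)}{\log t}\ \longrightarrow\ c_{ik}\,\gamma_{p(k)}\qquad\text{in law},
\]
where $\gamma_{p(k)}$ has the gamma law of shape
\begin{equation}\label{e:shape}
\theta_r=\frac{4\pi}{9\sqrt3}\,\bigl(\sE\Lambda_r^2-r\bigr).
\end{equation}
The constant $c_{ik}\in(0,\infty)$ depends only on the rates within the block and on the position of $i$ in it. The convergence is joint over all such pairs $(i,k)$, and the variables $\gamma_j$ attached to different processors $j$ are independent.
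\end{theorem}

We shall cut the trajectory into cycles at the levels
\[
b=(\log T)^{1/10},\qquad a=\sqrt b,
\]
starting at time $t_0=e^{9b}$. The next lemma counts the cycles. It concerns the Brownian system alone, and it is proved in Section~\ref{s:gamma}, together with the equality of \eqref{e:theta} and \eqref{e:shape}.

\begin{lemma}\label{l:down}
For each group and each $r\ge3$ there are random variables $\gamma^T$, having the gamma law of shape \eqref{e:theta}, with the following properties.

\emph{(a)} Let $a'=a+O(1)$ and $b'=b+O(1)$ be nonrandom. If $\nu'$ is the number of downcrossings of $[a',b']$ by $H$ during $[t_0,T]$, then $b\nu'=\frac12\gamma^T\log T+o_P(\log T)$.

\emph{(b)} As $T\to\infty$, the variables $\gamma^T$ belonging to different pairs (group, $r$) are asymptotically independent.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Write $R=R_{ik}$.

\emph{Step 1: the time before $t_0$.} Almost surely, for large $n$, an $(i,k)$-rollback in $[n,n+1]$ forces $G_{r-1}(n)+G_r(n)\le\log^3n$, by (P3). By Lemma~\ref{l:gaps}(a) this inequality has probability at most $Cn^{-1}\log^6n$. Also $[n,n+1]$ contains at most $\log n$ messages for large $n$. Hence $R(t)=O_P(\log^8t)$, and $R(t_0)=O_P(b^8)=o_P(\log T)$.

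\emph{Step 2: cycles.} Let $s_1$ be the first time $t\ge t_0$ at which $V\le a$. Let $s_n'$ be the first time after $s_n$ at which $V\ge b$, and let $s_{n+1}$ be the next time at which $V\le a$. The $n$th \emph{cycle} is $[s_n,s_n']$. Put $\nu=\#\{n:s_n\le T\}$. The following statements hold with probability tending to $1$.
\begin{itemize}
\item[(i)] On $[0,T]$ we have $\Delta\le\log^3T$, and each subinterval of length $\log^6T$ contains at most $\log^7T$ ticks.
\item[(ii)] We have $V(t_0)>b$. On $[t_0,T]$, $\max(V,a/2)$ and $\max(H,a/2)$ differ by at most a constant $C_1$.
\item[(iii)] No cycle is disturbed.
\end{itemize}
Statements (i) and (ii) follow from \eqref{e:block} and Poisson tail bounds, since $e^{a/2}$ exceeds every power of $\log T$ and $H_{t_0}-9b/2$ has the law of $H_1$. If $p$ is slow, (iii) is immediate from (P3). If $p$ is tied, a disturbance at time $t$ within a cycle would give
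\[
G_{r-2}(t)+G_{r-1}(t)+G_r(t)\le Ce^b+O(\log^2t)=O(t^{1/9}),
\]
which Lemma~\ref{l:gaps}(b) excludes for large $t_0$.

By (ii), $\nu$ lies between the numbers of downcrossings by $H$ of $[a-C_1,b+C_1]$ and of $[a+C_1,b-C_1]$. So Lemma~\ref{l:down} gives
\begin{equation}\label{e:nu}
b\nu=\tfrac12\gamma^T\log T+o_P(\log T).
\end{equation}

By (i) and \eqref{e:A}, every $(i,k)$-rollback in $[t_0,T]$ belongs to a cycle. None of them occurs in the first $\log^6T$ units of time of its cycle. Indeed, just before $s_n$ the difference $x_p-\min(x_p,\dots,x_k)$ exceeds $e^a-1-\log^3T$, by \eqref{e:D}. This difference changes by at most $1$ per tick, and in $\cA$ it is at most $4\log^3T$.

\emph{Step 3: rollbacks in one cycle.} For each $n$ run an isolated copy of the block from $\xi_{s_n}$ until it reaches $\{V\ge b\}$. It uses the true flows up to the first disturbance, and auxiliary independent flows afterwards. If $s_n=\infty$, it starts from $\oo$ and uses auxiliary flows throughout.

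Let $X_n'$ count the $(i,k)$-rollbacks of the copy that occur after it has run for time $\Delta(\xi_{s_n})^2$ and before it hits $\oo$. By Lemma~\ref{l:occ}, $\sE X_n'\le C$. Let $\chi_n$ be the indicator that the copy hits $\oo$. By Lemma~\ref{l:apriori}, $\sP\{\chi_n=0\}\le Cb^{-\alpha/2}$.

Let $X$ denote the number of $(i,k)$-rollbacks of an isolated block run from $\oo$ until $\tau_b$. If $\chi_n=1$, let $X_n$ be the number of $(i,k)$-rollbacks of the copy after it hits $\oo$. Otherwise let $X_n$ be an auxiliary copy of $X$. The $n$th copy uses the true flows only within the $n$th cycle. So, by the strong Markov property, the $X_n$ are independent copies of $X$, and $X_n$ is independent of $\chi_n$. By Step 2, with probability tending to $1$,
\begin{equation}\label{e:sandwich}
\sum_{n<\nu}\chi_nX_n\ \le\ R(T)-R(t_0)\ \le\ \sum_{n\le\nu}(X_n+X_n').
\end{equation}

\emph{Step 4: the law of large numbers.} The index of the first excursion to reach $\{V\ge b\}$ is geometric with mean $1/\psi(b)$. By Lemma~\ref{l:escape} and the strong law, $X/b$ converges to an exponential law with mean $\sE R_*/\kappa$. By Wald's identity, $\sE X\le\sE R_*/\psi(b)$. Hence the means converge too, and $X/b$ is uniformly integrable as $b\to\infty$.

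Fix $Q>0$ and put $n_T=Q\log T/b$, which tends to infinity. The weak law for uniformly integrable arrays and the monotonicity of partial sums give
\[
\max_{n\le n_T}\Bigl|\sum_{l\le n}X_l-nb\,\frac{\sE R_*}\kappa\Bigr|=o_P(\log T).
\]
The sum of $X_n'+(1-\chi_n)X_n$ over $n\le n_T$ has mean $o(\log T)$. By \eqref{e:nu}, $\nu\le n_T$ with probability close to $1$ when $Q$ is large. Combining these facts with \eqref{e:nu}, \eqref{e:sandwich} and Step 1, we obtain
\[
\frac{R(T)}{\log T}=\frac{\sE R_*}{2\kappa}\,\gamma^T+o_P(1).
\]
This proves the convergence, with $c_{ik}=\sE R_*/(2\kappa)$. The variable $\gamma^T$ depends only on the group and on $r$, that is, on $p(k)$. So Lemma~\ref{l:down}(b) gives the joint statement. The limit has no atom at zero, so $R(\infty)=\infty$ almost surely.
\end{proof}

\section{Derivation of the gamma law}\label{s:gamma}

Fix $r\ge3$, and let $\theta=\theta_r\ge1$ be defined by \eqref{e:theta}. A star denotes the running maximum.

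\subsection{Reduction to a perturbed Brownian motion}

The measure $dA$ is invariant under Brownian scaling, and Brownian scaling is ergodic. So the increments $A_{e^{n+1}}-A_{e^n}$ form a stationary ergodic sequence. By Lemma~\ref{l:A},
\[
A_t/\log t\to(\theta-1)/2\quad\text{almost surely}.
\]
The law of the iterated logarithm gives $\limsup H_t/\log t\le\frac12$. The variables $H_{e^n}-n/2$ are identically distributed and integrable, so $H_{e^n}/n\to\frac12$ almost surely. Since $M=H-H_1+A$, it follows that
\begin{equation}\label{e:Mstar}
M_t^*/\log t\to\theta/2\quad\text{almost surely}.
\end{equation}
Thus the drift $A$ is asymptotically the fraction $1-1/\theta$ of $M^*$.

By \eqref{e:Mstar}, $\qv M_\infty=\infty$. Write $M_t=w(\qv M_t)$ with $w$ a standard Brownian motion, and put
\[
W=w-(1-1/\theta)\,w^* .
\]
Then $W^*=w^*/\theta$ and $W=w-(\theta-1)W^*$. Almost surely, up to errors $o(\log t)$,
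\begin{equation}\label{e:HW}
H_t=W(\qv M_t),\qquad A_t=(\theta-1)W^*(\qv M_t),\qquad W^*(\qv M_t)=\tfrac12\log t .
\end{equation}

Let $J$ be half the local time of $W$ at zero. The measure $dW^*$ is carried by $\{W=W^*>0\}$, so Tanaka's formula reads
\begin{equation}\label{e:J}
J=W^+-\int_0^{\,\cdot}\one\{W>0\}\,dw+(\theta-1)W^* .
\end{equation}
Let $u_y$ be the hitting time of $y>0$ by $W$. The following is a case of the Ray--Knight theorem of \cite{LY1}. We include a short proof.

\begin{lemma}\label{l:LY}
The variable $J(u_y)/y$ has the gamma law of shape $\theta$.
\end{lemma}

\begin{proof}
For $s>0$ consider $(1+sW^+)(1+sW^*)^{\theta-1}e^{-sJ}$, and compute its differential from \eqref{e:J}. The terms in $dJ$ cancel because $W=0$ on the support of $dJ$. The terms in $dW^*$ cancel because $W^+=W^*$ on the support of $dW^*$. So this process is a local martingale, and it is bounded up to $u_y$. Optional stopping gives $\sE e^{-sJ(u_y)}=(1+sy)^{-\theta}$.
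\end{proof}

We define $\gamma^T=J(u_y)/y$ with $y=\frac12\log T$.

\subsection{Proof of Lemma~\ref{l:down}(a)}

Define a predictable process $I$ as follows. It is $0$ up to time $t_0$. Then it is $1$ until $H\le a'$, then $0$ until $H\ge b'$, then $1$ again, and so on. We have $H_{t_0}=9b/2+O_P(1)$, so $H_{t_0}>b'$ with probability tending to $1$. Summing the increments of $H$ over the periods in which $I=1$ gives
\[
\int_1^TI\,dH=H_T^+-(b'-a')\nu'+O_P(b).
\]
If $r\ge4$, the measure $dA$ is carried by $\{G_{r-2}=0\}$. By Lemma~\ref{l:gaps}(b), for large $T$ we have $H_t\ge9b/8-C>b'$ at all such times $t\ge t_0$, and so $I=1$ there. Since $A_{t_0}=O(b)$, we get for every $r\ge3$
\[
(b'-a')\nu'=H_T^+-\int_1^TI\,dM+A_T+O_P(b).
\]
Comparison with \eqref{e:J} and \eqref{e:HW} gives
\begin{equation}\label{e:diff}
(b'-a')\nu'=J(\qv M_T)+\int_1^T\bigl(\one\{W(\qv M_t)>0\}-I_t\bigr)\,dM_t+o_P(\log T).
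\end{equation}

Fix $\eta\in(0,\frac12)$. By \eqref{e:HW}, for large $T$ the integrand in \eqref{e:diff} vanishes unless $|W(\qv M_t)|\le\eta\log T$. For $t>t_0$ this is because $I=1$ when $H>b'$ and $I=0$ when $H<a'$. For $t\le t_0$ it is because $I=0$ and $W^*(\qv M_{t_0})=O(b)$. Also $\qv M_T\le u_{\log T}$ for large $T$. So the quadratic variation of the integral is eventually bounded by a variable which, by scaling, has the law of
\[
\log^2T\int_0^{u_1}\one\{|W(u)|\le\eta\}\,du .
\]
The last integral tends to $0$ with $\eta$, because $W(u)$ has a density for $u>0$. Hence the stochastic integral in \eqref{e:diff} is $o_P(\log T)$.

Finally, by \eqref{e:HW}, $\qv M_T$ eventually lies between $u_{(1/2-\eta)\log T}$ and $u_{(1/2+\eta)\log T}$. By Lemma~\ref{l:LY}, the increment of $J$ between these times has mean $2\eta\theta\log T$. Thus $J(\qv M_T)=\frac12\gamma^T\log T+o_P(\log T)$. Since $b'-a'\sim b$, the claim follows.\qed

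\subsection{Proof of Lemma~\ref{l:down}(b)}

Martingales $M$ of different groups are orthogonal. Let $M,\zeta$ and $M',\zeta'$ belong to ranks $r<r'$ of one group. By \eqref{e:ito}, $|d\qv{M,M'}|\le2\,dt/|\zeta\zeta'|$, and
\[
|\zeta\zeta'|\ge c\,G_{r-1}^{2/3}\,G_r^{1/3}\,G_{r'-1}^{1/3}\,G_{r'}^{2/3}.
\]
No gap has total exponent above $2/3$ here, even when $r'=r+1$. So $\sE|\zeta_1\zeta_1'|^{-1}<\infty$ by Lemma~\ref{l:gaps}(a). By scaling, $\sE\int_1^t|d\qv{M,M'}|\le C\log t$.

Fix $u>0$. At the time $t$ at which $\qv M$ reaches $u\log^2T$, we have $M_t^*=O_P(\log T)$. By \eqref{e:Mstar}, $\log t=O_P(\log T)$. The same holds for $M'$. So the martingales $M/\log T$ satisfy the hypothesis of Theorem~\ref{t:knight}, and the Brownian motions $w(\,\cdot\,\log^2T)/\log T$ are asymptotically independent.

Each $\gamma^T$ is a fixed measurable function of the corresponding rescaled Brownian motion, whose law does not depend on $T$. Bounded measurable functions can be approximated in $L^1$ of Wiener measure by bounded continuous ones. So the $\gamma^T$ are asymptotically independent too.\qed

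\subsection{Explicit computation of the shape}

The next lemma turns \eqref{e:theta} into \eqref{e:shape}, and so completes the proof of Theorem~\ref{t:main}. The integrations by parts in it are the usual loop equations for matrix integrals.

\begin{lemma}\label{l:rho}
For $r\ge3$ we have $3\rho_r=\sE\Lambda_r^2-r$.
\end{lemma}

\begin{proof}
The functions $\Phi^{(n)}$ of Theorem~\ref{t:warren} satisfy
\[
\Phi^{(n)}(y)=\frac1{2\pi\ii}\int_{1+\ii\R}z^{-n}e^{yz+z^2/2}\,dz\qquad(n\in\Z).
\]
For a symmetric polynomial $Q(z_1,\dots,z_r)$ put
\[
[Q](y)=\frac1{r!\,(2\pi\ii)^r}\int_{(1+\ii\R)^r}Q\,\Omega\,dz,\qquad
\Omega=\det\bigl(z_n^{-j}\bigr)_{j,n}\ \det\bigl(z_n^{\,l-1}\bigr)_{l,n}\ \prod_ne^{yz_n+z_n^2/2}.
\]
By the Andr\'eief (continuous Cauchy--Binet) identity, $[1]=\det(\Phi^{(j-l+1)}(y))_{j,l}$. This is the distribution function $F(y)$ of $\Lambda_r$.

Let $e_3$ be the third elementary symmetric polynomial. Multiplication of $\det(z_n^{\,l-1})$ by $e_3$ raises its last three exponents by one. Hence $[e_3]$ is the determinant whose $l$th column is $\Phi^{(j-l+1)}(y)$ for $l\le r-3$ and $\Phi^{(j-l)}(y)$ for $l\ge r-2$.

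The same determinant arises from the density in Theorem~\ref{t:warren}. Set $y_{r-2}=y_{r-1}=y_r=y$ there, and integrate $y_l$ over $(y_{l-1},y)$ for $l=r-3,\dots,1$ in turn, with $y_0=-\infty$. Each lower limit contributes nothing, since it produces a repeated or zero column. Therefore
\[
\rho_r=\int_\R[e_3](y)\,dy .
\]

Let $s_m=\sum_nz_n^m$. Then $[Q]'=[s_1Q]$, so $[s_1]=F'$. Note that
\[
\Omega=\pm\prod_{m<n}(z_m-z_n)^2\ \prod_nz_n^{-r}e^{yz_n+z_n^2/2}.
\]
Differentiation gives
\[
\sum_n\partial_n(z_n\Omega)=(ys_1+s_2)\,\Omega,\qquad
\sum_n\partial_n(z_n^2\Omega)=(rs_1+ys_2+s_3)\,\Omega .
\]
Both expressions integrate to zero. So $[s_2]=-yF'$ and $[s_3]=(y^2-r)F'$. Newton's identity $6e_3=s_1^3-3s_1s_2+2s_3$ now yields
\[
6[e_3]=F'''+3(yF')'+2(y^2-r)F' .
\]
The first two terms integrate to zero over $\R$, and the third integrates to $2(\sE\Lambda_r^2-r)$.
\end{proof}

\section{Conclusions and open problems}\label{s:concl}

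\subsection{Identical processors}

Suppose all $\lambda_j$ are equal and all $\beta_j$ are equal. Then every processor but the first is tied, $r(j)=j$, and all blocks of the same length are alike. Theorems~\ref{t:not2} and~\ref{t:main} give the following.

\begin{cor}
Consider a cascade of $N\ge3$ identical processors. Almost surely, infinitely many messages roll back two processors, and only finitely many roll back three or more. The number of messages up to time $t$ that roll back two processors, divided by $\log t$, converges in law to $c\gamma$. Here $c>0$ does not depend on $N$, and $\gamma$ has the gamma law of shape $\theta_3+\dots+\theta_N$.
\end{cor}

Since $\theta_3=1$, the limit is exponential for $N=3$. A Gaussian integration gives $\sE\Lambda_4^2=4+16/(\pi\sqrt3)$, that is, $\theta_4=64/27$. The standard asymptotics $\sE\Lambda_r^2\sim4r$ gives $\theta_r\sim4\pi r/(3\sqrt3)$. So the mean of the limit law for a given pair of processors grows linearly with its position in the cascade.

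\subsection{Recurrence in relative coordinates}

The central step in \cite{MS} is ergodicity in relative coordinates for $N=3$. Our lemmas give the classification for every $N$ and all positive rates.

\begin{cor}
For the chain $\xi_t$ of the whole cascade, the state $\oo$ is
\begin{enumerate}
\item positive recurrent if $\lambda_j>\lambda_1$ for all $j\ge2$;
\item null recurrent if $\lambda_j\ge\lambda_1$ for all $j\ge2$, with equality for exactly one or two of them;
\item transient in all other cases.
\end{enumerate}
\end{cor}

\begin{proof}
Item 1 is Corollary~\ref{c:means} with $d=0$. In item 2 the state is recurrent by Lemma~\ref{l:poly}, while $D(t)\to\infty$ in probability by Lemma~\ref{l:comp}(c). In item 3, $D(t)\to\infty$ almost surely by Lemmas~\ref{l:comp}(c) and~\ref{l:gaps}(b).
\end{proof}

\subsection{Open problems}

The message rates $\beta_j$ enter our limit laws only through the factors $c_{ik}$. We have expressed these factors through excursions of a block, but we have no closed formula for them.

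All our results keep $N$ fixed. For identical processors the gaps near processor $r$ should be of order $\sqrt{t/r}$, so triple rollbacks should occur there at a rate of order $(r/t)^{3/2}$. Summing this heuristic rate over $r\le N$ and over the times after $t$ gives $N^{5/2}t^{-1/2}$. This suggests the following.

\begin{conj}
Let $T_N$ be the last time at which a message rolls back three or more processors in a cascade of $N$ identical processors with fixed rates. Then $\log T_N/\log N\to5$ in probability as $N\to\infty$.
\end{conj}

\appendix
\section{Appendix}

\subsection{Strong approximation}

\begin{theorem}[\cite{KMT}; see {\cite[Section 7.5]{EK}}]\label{t:kmt}
A Poisson flow $\Pi$ of rate $\lambda$ and a standard Brownian motion $B$ can be defined on one probability space so that, for all $T\ge2$ and $u\ge0$,
\[
\sP\Bigl\{\sup_{t\le T}\bigl|\Pi(0,t]-\lambda t+\sqrt\lambda\,B(t)\bigr|>C\log T+u\Bigr\}\le Ce^{-cu}.
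\]
\end{theorem}

\subsection{Law of the Brownian system}

Let $\Phi^{(0)}$ be the standard normal density. For $n\ge1$ let $\Phi^{(n)}$ be its $n$-fold integral from $-\infty$, and let $\Phi^{(-n)}$ be its $n$th derivative.

\begin{theorem}[{\cite[Proposition 8 and (38)]{War}}, \cite{Bar,GTW}]\label{t:warren}
For the system \eqref{e:Z} started from zero, the vector $(Z_1(1),\dots,Z_r(1))$ has density $\det\bigl(\Phi^{(j-l)}(y_l)\bigr)_{j,l\le r}$ on $\{y_1\le\dots\le y_r\}$. Moreover $Z_r(1)$ has the law of $\Lambda_r$, and its distribution function is $\det\bigl(\Phi^{(j-l+1)}(y)\bigr)_{j,l\le r}$.
\end{theorem}

\subsection{Asymptotic form of Knight's theorem}

\begin{theorem}[\cite{PY}; see {\cite[Chapter XIII, \S2]{RY}}]\label{t:knight}
For each $n$ let $M^n_1,\dots,M^n_m$ be continuous local martingales in a common filtration, starting from zero, with $\qv{M^n_j}_\infty=\infty$. Write $M_j^n=w_j^n(\qv{M_j^n})$, where $w^n_j$ is a standard Brownian motion. Suppose that for all $u>0$ and $j\ne l$ the total variation of $\qv{M_j^n,M_l^n}$, up to the time at which $\qv{M_j^n}$ reaches $u$, tends to $0$ in probability. Then $(w_1^n,\dots,w_m^n)$ converges in law to $m$ independent Brownian motions.
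\end{theorem}

\begin{thebibliography}{99}

\bibitem{AFM} I.~M. Asymont, G. Fayolle, M.~V. Menshikov, Random walks in a quarter plane with zero drifts: transience and recurrence. J. Appl. Probab. 32 (1995), 941--955.

\bibitem{Bar} Yu. Baryshnikov, GUEs and queues. Probab. Theory Related Fields 119 (2001), 256--274.

\bibitem{ET} P. Erd\H os, S.~J. Taylor, Some problems concerning the structure of random walk paths. Acta Math. Acad. Sci. Hungar. 11 (1960), 137--162.

\bibitem{EK} S.~N. Ethier, T.~G. Kurtz, Markov Processes: Characterization and Convergence. Wiley, 1986.

\bibitem{GW} P.~W. Glynn, W. Whitt, Departures from many queues in series. Ann. Appl. Probab. 1 (1991), 546--572.

\bibitem{GTW} J. Gravner, C.~A. Tracy, H. Widom, Limit theorems for height fluctuations in a class of discrete space and time growth models. J. Stat. Phys. 102 (2001), 1085--1132.

\bibitem{GAF} A. Gupta, I.~F. Akyildiz, R.~M. Fujimoto, Performance analysis of Time Warp with homogeneous processors and exponential task times. Proc. ACM SIGMETRICS, 1991.

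\bibitem{Jef} D.~R. Jefferson, Virtual time. ACM Trans. Program. Lang. Syst. 7 (1985), 404--425.

\bibitem{KMT} J. Koml\'os, P. Major, G. Tusn\'ady, An approximation of partial sums of independent RV's, and the sample DF, I, II. Z. Wahrsch. Verw. Gebiete 32 (1975), 111--131; 34 (1976), 33--58.

\bibitem{LY1} J.-F. Le Gall, M. Yor, Excursions browniennes et carr\'es de processus de Bessel. C. R. Acad. Sci. Paris S\'er. I 303 (1986), 73--76.

\bibitem{LY2} J.-F. Le Gall, M. Yor, Enlacements du mouvement brownien autour des courbes de l'espace. Trans. Amer. Math. Soc. 317 (1990), 687--722.

\bibitem{LWS} B. Lubachevsky, A. Weiss, A. Shwartz, An analysis of rollback-based simulation. ACM Trans. Model. Comput. Simul. 1 (1991), 154--193.

\bibitem{LZ} D. Lygkonis, N. Zygouras, A multivariate extension of the Erd\H os--Taylor theorem. arXiv:2202.08145.

\bibitem{MS} A. Manita, F. Simonot, On the cascade rollback synchronization. arXiv:math/0508533.

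\bibitem{MS2} A. Manita, F. Simonot, Clustering in stochastic asynchronous algorithms for distributed simulations. Lecture Notes in Comput. Sci. 3777 (2005), 26--37.

\bibitem{MM} D. Mitra, I. Mitrani, Analysis and optimum performance of two message-passing parallel processors synchronized by rollback. Performance Evaluation 7 (1987), 111--124.

\bibitem{PY} J. Pitman, M. Yor, Asymptotic laws of planar Brownian motion. Ann. Probab. 14 (1986), 733--779.

\bibitem{RY} D. Revuz, M. Yor, Continuous Martingales and Brownian Motion, 3rd ed. Springer, 1999.

\bibitem{Sar} A. Sarantsev, Triple and simultaneous collisions of competing Brownian particles. Electron. J. Probab. 20 (2015), no. 29.

\bibitem{SOS} P.~M.~A. Sloot, B.~J. Overeinder, A. Schoneveld, Self-organized criticality in simulated correlated systems. Comput. Phys. Commun. 142 (2001), 76--81.

\bibitem{VW} S.~R.~S. Varadhan, R.~J. Williams, Brownian motion in a wedge with oblique reflection. Comm. Pure Appl. Math. 38 (1985), 405--443.

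\bibitem{War} J. Warren, Dyson's Brownian motions, intertwining and interlacing. Electron. J. Probab. 12 (2007), 573--590; numbering as in arXiv:math/0509720.

\end{thebibliography}

\end{document}
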